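# An Approximation Scheme for Full-Chip Legalization of Bounded-Size Cells Away from Critical Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Placement Legalization asks for overlap-free cell positions of minimum total squared displacement. It can be solved exactly once rows and left-to-right orders are prescribed, but choosing these has been left to heuristics. We prove approximation guarantees for an entire chip with cells of mixed heights, free row assignment, free ordering and no bound on the movement. We assume integral cell sizes bounded by a constant, a common power-rail parity, and a rectangular chip without blockages whose aspect ratio is bounded and whose overall utilization is bounded away from 100%.

Our algorithm takes time cubic in the number of sites. It finds a legal placement of cost at most $(1+\varepsilon)\mathrm{OPT}$ plus a term that counts only the cells in large squares where the input density is uniformly close to 100%. Underfull and overfull squares do not contribute. Consequently, the algorithm is a $(1+\varepsilon)$-approximation for all but an $\varepsilon$-fraction of the slight rescalings of any input. If the input obeys a bin density bound below 100%, we obtain a linear-time approximation scheme, although this case is still NP-hard.

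## 1 Introduction

*Global Placement* distributes the standard cells of a design over the chip, but leaves them overlapping and off the cell rows. *Legalization* has to remove the overlaps while changing the placement as little as possible, which is commonly measured by the total squared displacement. A legalizer makes three decisions: the row of each cell, the order of the cells in each row, and their exact positions.

The third decision is well understood. For one row it is settled by the Clumping Algorithm of Kahng, Tucker and Zelikovsky [14]. Hougardy, Neuwohner and Schorr [12], whose work is our starting point, solve it in time $\mathcal O(n\log n)$ for two rows with $n$ cells of single- and double-row height. For more rows it is still a convex program.

The first two decisions are made heuristically. Tetris [9] and Abacus [20] are greedy, while Brenner and Vygen [3] and Brenner [2] distribute cells by network flows. For mixed heights, there are methods based on cell insertion [5, 15], linear complementarity [4] and integer programs on small regions [13]. Identical objects on disjoint slots can be placed optimally by bipartite matching (see, e.g., [16]). On a line, minimum-movement overlap removal is tractable for unit intervals and strongly NP-hard for arbitrary lengths and weights [11]. We are not aware of an earlier approximation scheme for cells of different sizes whose rows and order are free.

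This paper gives such schemes. We consider integral cell sizes bounded by a constant, with one common parity for all cells that need power-rail alignment. The chip is a rectangle with $N$ sites, no blockages, bounded aspect ratio and overall utilization bounded away from 100%. Our placements are legal on the given chip, and we compare them with the unrestricted optimum $\mathrm{OPT}$.

- **Arbitrary inputs** (Theorem 4.5). In time $\mathcal O(N^3)$ we reach cost $(1+\varepsilon)\mathrm{OPT}$ plus a term proportional to the number of cells in large *critical* squares, averaged over finitely many side lengths. A square is critical if the input density is uniformly close to 100% in it.
- **Inputs with a bin density bound below 100%** (Corollary 5.1). We obtain a $(1+\varepsilon)$-approximation in time $\mathcal O(N)$. Unless P = NP, there is no fully polynomial scheme for this case (Proposition 5.3).
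- **Most rescalings of every input** (Corollary 5.2). Fix $\sigma\in(0,\frac12]$ and multiply all input coordinates by one factor $\lambda\in[1-\sigma,1]$. We obtain a $(1+\varepsilon)$-approximation for all but an $\varepsilon$-fraction of these factors, without any bound on the local density.

The constants in the running times are enormous, so these are results on approximability rather than practical methods.

The standard tool for such results is shifting [1, 10], which cuts the plane into small tiles and repairs the solution along the cuts. By itself it fails here. An optimum placement may fill regions of unbounded diameter completely, and space wasted inside such a region displaces cells all the way to its boundary. We therefore use tiles only where there is whitespace. Elsewhere we round an assignment relaxation, in the spirit of [3], without wasting space. The main difficulty is to join the two regimes, which we do by bounding the dual prices of the relaxation along their interface. That argument is inspired by the link between quadratic transport and the Dirichlet energy [7, 17].

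Section 2 develops the estimates on prices. Section 3 introduces the *Full Chip Problem* and the rounding procedure. Section 4 contains the algorithm and its analysis, and Section 5 derives the approximation schemes and the hardness result.

## 2 Preliminaries

This section treats a relaxation in which cells are cut into independent unit squares.

- Section 2.1 introduces its prices and shows that they vary slowly.
- Section 2.2 bounds the prices near the boundary of a rectangle with some free space, and deduces that overlaps near the boundary are cheap to remove.

A *site* is a unit square of the integer grid, identified with its lower left corner. Two sites are *adjacent* if they share an edge. Rectangles are products of half-open intervals $[x,x')$, and $|R|$ denotes area. We often use

$$(x+y)^2\le(1+\varepsilon)x^2+\tfrac2\varepsilon\,y^2\qquad(0<\varepsilon\le1).\tag{1}$$

### 2.1 The Assignment Problem and its prices

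**Definition 2.1 (Assignment Problem).**

**Instance:** A rectangle $\mathcal A$ of sites and at most $|\mathcal A|$ *pieces* $e$, each with a target $t_e\in\mathbb R^2$ and a weight $\omega_e\in(0,1]$.

**Task:** Find an *assignment*, i.e. an injective map $X$ from the pieces to the sites, minimizing $c(X):=\sum_e c_e(X(e))$, where $c_e(z):=\omega_e\|z-t_e\|^2$.

We write $d_X(e):=\|X(e)-t_e\|$. An optimum $X$ can be found in time $\mathcal O(|\mathcal A|^3)$. By linear programming duality, it has *prices* $u:\mathcal A\to\mathbb R_{\ge0}$ that vanish on all free sites and satisfy

$$c_e(X(e))+u(X(e))\le c_e(z)+u(z)\qquad\text{for all pieces }e\text{ and sites }z.\tag{2}$$

For a rectangle $Q$ of sites, let $E_Q(u)$ be the sum of $(u(z)-u(z'))^2$ over all pairs of adjacent sites in $Q$.

**Lemma 2.2.** *The prices of an optimum assignment $X$ satisfy $E_Q(u)\le32\sum_{e:X(e)\in Q}c_e(X(e))+8|Q|$.*

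*Proof.* Let $z,z'$ be adjacent with $u(z)>u(z')$. Then $z=X(e)$ for some $e$, and (2) gives $u(z)-u(z')\le\omega_e(2d_X(e)+1)$. The square of this is at most $8c_e(z)+2$. Each site belongs to at most four pairs. ∎

### 2.2 Prices near the boundary of a rectangle

Let $\kappa\in(0,\frac12]$ and $g:=\log_2(1/\kappa)$. In this subsection, $Q$ is a rectangle of sites with side lengths in $[B/2,2B]$. The *depth* $\ell(z)$ of $z\in Q$ is one plus the number of sites between $z$ and the nearest side of $Q$.

**Lemma 2.3.** *Let $u:Q\to\mathbb R_{\ge0}$ vanish on at least $\kappa|Q|/2$ sites. Let $z_1,\dots,z_k\in Q$, with no site occurring more than $\mu$ times, and let $T:=\sum_j\ell(z_j)$. Then*

$$\sum_j u(z_j)=\mathcal O\Big(\sqrt{\mu\,g\,B\,T\,E_Q(u)}\Big).$$

*Proof.* Write $E:=E_Q(u)$ and let $Q=[0,n_1)\times[0,n_2)$. We first show that $\sum_zu(z)^2=\mathcal O(gB^2E)$.

The Laplacian of the grid graph on $Q$ has the eigenfunctions

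$$\cos\frac{\pi p(x+\frac12)}{n_1}\,\cos\frac{\pi q(y+\frac12)}{n_2},\qquad 0\le p<n_1,\ 0\le q<n_2,$$

with eigenvalues $4\sin^2\frac{\pi p}{2n_1}+4\sin^2\frac{\pi q}{2n_2}\ge(p^2+q^2)/B^2$. Scale them to be orthonormal with respect to averaging over $Q$. They are then bounded by $2$ in absolute value. The coefficients $\alpha_{pq}$ of $u$ satisfy $\sum(p^2+q^2)\alpha_{pq}^2\le4E$, because $|Q|\ge B^2/4$.

Let $\chi$ be the indicator function of $\{u=0\}$, scaled to have average $1$. Its coefficients satisfy $\beta_{00}=1$, $|\beta_{pq}|\le2$ and $\sum\beta_{pq}^2\le2/\kappa$. Since $u\chi=0$, we have $\sum\alpha_{pq}\beta_{pq}=0$. The Cauchy–Schwarz inequality gives

$$\alpha_{00}^2\le4E\sum_{(p,q)\ne0}\frac{\beta_{pq}^2}{p^2+q^2}\le4E\Big(\sum_{0<p^2+q^2\le1/\kappa}\frac4{p^2+q^2}+2\Big)=\mathcal O(gE).$$

Hence $\sum_zu(z)^2=|Q|\sum\alpha_{pq}^2=\mathcal O(gB^2E)$.

Next, let $m_y$ be the maximum of $u$ in grid row $y$, and let $E_y$ be the part of $E$ coming from pairs in that row. The maximum exceeds the minimum of the row by at most $\sqrt{n_1E_y}$. So $m_y^2\le\frac2{n_1}\sum_xu(x,y)^2+2n_1E_y$, and summing yields $\sum_ym_y^2=\mathcal O(gBE)$.

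Consider those $z_j$ whose nearest side is the left one, and let $f_y$ of them lie in row $y$. Their depths sum to at least $f_y^2/(2\mu)$, so $\sum_yf_y^2\le2\mu T$. Their values sum to at most $\sum_yf_ym_y$, which obeys the claimed bound by Cauchy–Schwarz. The other three sides are symmetric. ∎

**Lemma 2.4.** *Let $Y$ map at most $(1-\kappa/2)|Q|$ pieces to $Q$, using no site more than $\mu$ times. Suppose that some pieces are marked and that $Y$ is injective on the others. Let $T$ be the sum of $\ell(Y(e))$ over the marked pieces. Then there is an assignment $X$ into $Q$ with*

$$\sum_e\|X(e)-Y(e)\|^2=\mathcal O(\mu gBT+B^2).$$

*Proof.* Let $X$ be optimum for the targets $Y(e)$ and unit weights, with cost $V$ and prices $u$. Summing (2) with $z=Y(e)$ gives

$$V+\sum_{z\in Q}u(z)\le\sum_eu(Y(e))\le\sum_{z\in Q}u(z)+\sum_{e\text{ marked}}u(Y(e)).$$

Lemmas 2.2 and 2.3 now yield $V^2=\mathcal O(\mu gBT(V+B^2))$, which implies the claim. ∎

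## 3 The Full Chip Problem

Here we

- define the problem and the notion of a critical square, and
- show how to turn assignments of pieces into legal placements of cells.

Fix an integer $s\ge2$. From now on, constants hidden in $\mathcal O$ and $\Omega$ depend only on $s$. Those in running times may also depend on the other fixed parameters. Running times count arithmetic operations.

**Definition 3.1 (Full Chip Problem).**

**Instance:**
- a chip $\mathcal A=[0,W)\times[0,H)$ with $N:=WH$ sites and $1/s\le W/H\le s$,
- cells $C_1,\dots,C_n$, each with a *type* $(w_i,h_i,a_i,b_i)\in\{1,\dots,s\}^4$, where $a_i$ divides the width $w_i$, $b_i$ divides the height $h_i$, and $\sum_iw_ih_i\le(1-1/s)N$, and
- targets $t_1,\dots,t_n\in\mathcal A$ with real coordinates.

**Task:** Find a legal placement $(p_i)_{i=1}^n$ minimizing $\sum_i\|p_i-t_i\|^2$. Here a position $p_i$ is *admissible* if $p_i\in a_i\mathbb Z\times b_i\mathbb Z$ and the rectangle $p_i+[0,w_i)\times[0,h_i)$ lies in $\mathcal A$. A placement is *legal* if all positions are admissible and these rectangles are disjoint.

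We consider feasible instances and call the minimum cost $\mathrm{OPT}$.

*Remark.* If cell rows have height $h$, a single-row cell has type $(w,h,1,h)$ and a triple-row cell has type $(w,3h,1,h)$. A double-row cell that must be aligned with the power rails has type $(w,2h,1,2h)$. Coarser grids for large cells, as mentioned in [12], correspond to $a_i>1$.

For a rectangle $R$, let $A(R):=\sum_{i:t_i\in R}w_ih_i$.

**Definition 3.2 (critical square).** A square of side length $B$ is *$\delta$-critical* if $\big|A(R)-|R|\big|\le\delta B^2$ for every rectangle $R$ contained in it. We write $n_\delta(B)$ for the number of cells whose target lies in such a square.

To relax the problem, cut each cell $C_i$ into $w_ih_i$ unit pieces. The piece at offset $o$ receives target $t_i+o$ and weight $1/(w_ih_i)$. Every legal placement then is an assignment of the same cost.

Let $L:=\operatorname{lcm}(1,\dots,s)$. A *block* is an $L\times L$ square with its corners in $(L\mathbb Z)^2$. Cells of any one type tile a block in admissible positions. Let $\mathcal A^\circ$ be the union of all blocks contained in the chip, and write $U^\circ:=U\cap\mathcal A^\circ$ for $U\subseteq\mathcal A$. The next lemma allows us to avoid the margin $\mathcal A\setminus\mathcal A^\circ$.

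**Lemma 3.3.** *If $N$ is large enough, every set of at most $(1-1/s)N$ sites can be mapped injectively into $\mathcal A^\circ$ so that each site moves by $\mathcal O(1)$.*

*Proof.* For large $N$ we have $(1-\frac1s)N\le(1-\frac1{2s})|\mathcal A^\circ|$. We verify Hall's condition for a subset $S$ of the given set. Replace each site of $S$ by the nearest site of $\mathcal A^\circ$, and call the result $S'$. If $k$ sites of $S'$ lie in the last grid row or column of $\mathcal A^\circ$, then $|S|\le|S'|+L^2k$. By symmetry, assume that $S'$ meets at least $k/2$ rows.

Repeatedly add to $S'$ all adjacent sites of $\mathcal A^\circ$. While $|S'|<|S|$, each round adds $\Omega(k)$ sites. Indeed, if no row is contained in $S'$, every row meeting $S'$ gains a site. Otherwise every column meets $S'$. At least a $\frac1{2s}$-fraction of the columns is not contained in $S'$, and each of these gains a site. As $k\le W+H=\mathcal O(W)$, this is again $\Omega(k)$. So $|S'|\ge|S|$ after $\mathcal O(1)$ rounds. ∎

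Let $B$ be a multiple of $L$ with $W,H\ge3B$, and let $\xi\in\{0,L,\dots,B-L\}$. Cut the chip along the lines $x\equiv\xi\pmod B$ with $B\le x\le W-B$, and likewise horizontally. The resulting *bins* have side lengths in $[B,2B)$ and are indexed by pairs of integers. The distance of two bins is the $\ell_\infty$-distance of their indices, and bins at distance $1$ are *neighbors*. If $U$ is a union of bins, its *border bins* are those with a neighbor outside $U$.

The following rounding needs free space only in the border bins. Its grouping step uses a space-filling curve, as in [18].

**Lemma 3.4.** *Let $B$ be large enough and let $U$ be a union of bins. Consider a set of cells whose targets are within distance $B$ of $U$. Suppose that their pieces have an assignment $X$ into $U^\circ$ that leaves at least $B$ sites free in $U^\circ$, and at least $B$ sites free in $Q^\circ$ for each border bin $Q$. Then a legal placement of these cells inside $U^\circ$ of cost at most*

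$$(1+\varepsilon)c(X)+\mathcal O(|U|/\varepsilon)$$

*can be computed in time $\mathcal O(N^3)$ without knowing $X$.*

*Proof.* **Grouping.** There is a sequence of sites $\gamma(1),\dots,\gamma(J)$ such that

- every site of the chip occurs at least once and $\mathcal O(1)$ times,
- consecutive entries are equal or adjacent, and
- $\|\gamma(j)-\gamma(k)\|^2=\mathcal O(|j-k|)$.

To obtain it, take the Hilbert order [8] of the smallest $2^q\times2^q$ grid with $2^q\ge W,H$, and apply $(x,y)\mapsto(\lfloor xW/2^q\rfloor,\lfloor yH/2^q\rfloor)$. We call a pair $\{j,j+1\}$ a *step*.

Give each cell an index $j$ such that its target lies in the site $\gamma(j)$. For each type $(w,h,a,b)$, sort the cells by index and split them into consecutive groups of $L^2/(wh)$ cells. The last group may be incomplete. The *range* of a complete group is the interval spanned by its indices. The range of an incomplete group is $[1,J]$. Each step lies in at most two ranges per type.

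Let $U^+$ consist of the sites within $\ell_\infty$-distance $3B$ of a site of $U$. Only $\mathcal O(|U|)$ steps lie in $U^+$. A group *escapes* if $\gamma$ leaves $U^+$ within its range. Every group that does not escape forms a *brick*, and every cell of an escaping group forms a brick by itself. Fix an admissible arrangement of each brick inside a block. The algorithm computes a minimum-cost matching of all bricks to the blocks of $U^\circ$.

**Dummy pieces.** For the analysis, pad each brick to $L^2$ pieces with dummies. We put the dummies on distinct sites of $U^\circ$ that $X$ leaves free. For a brick $\beta$, let $\rho_\beta$ be the largest distance from one of its cells' targets to another such target or to one of its dummies. We claim that we can achieve

$$\sum_\beta\rho_\beta^2=\mathcal O(|U|).\tag{3}$$

There are three kinds of bricks.

*Complete groups that do not escape* need no dummies. For them, $\rho_\beta^2=\mathcal O(1+\text{length of the range})$. There are at most $|U|$ bricks, so these terms sum to $\mathcal O(|U|)$.

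For a *cell of an escaping group*, follow $\gamma$ within the range, from the index of the cell towards an index outside $U^+$. Stop just before leaving $U^+$. This walk starts within distance $B+1$ of $U$ and ends at distance $3B$, so it has $\Omega(B^2)$ steps. A bin $Q\subseteq U$ nearest to its end is a border bin, and we put the dummies into $Q^\circ$. Then $\rho_\beta^2$ is at most a constant times the length of the walk. Each step belongs to $\mathcal O(1)$ walks, so these terms also sum to $\mathcal O(|U|)$. Moreover, the last $\Omega(B^2)$ steps of the walk lie within distance $4B$ of $Q$, where there are only $\mathcal O(B^2)$ steps. Hence $Q$ receives $\mathcal O(1)$ dummies, and they fit.

If an *incomplete group does not escape*, then $U^+$ is the whole chip. Its squared diameter is therefore $\mathcal O(N)=\mathcal O(|U|)$. There are $\mathcal O(1)$ such groups, and their dummies may use any remaining free sites. This proves (3).

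**Cost.** Let each real or dummy piece send a $1/L^2$-fraction of its brick to the block containing its site. This fractional matching covers every brick and overloads no block. So an integral matching of no greater cost exists.

If a brick $\beta$ is put on the block of one of its real pieces $e$, each of its cells moves by at most $d_X(e)+\rho_\beta+\mathcal O(1)$. The brick has at most $\omega_eL^2$ cells. Thus $e$ contributes at most $\omega_e(d_X(e)+\rho_\beta+\mathcal O(1))^2$ to the fractional cost. A dummy contributes $\mathcal O(\rho_\beta^2+1)$. Now apply (1) and (3). ∎

## 4 Reduction to Assignment Problems and Small Tiles

The main result is obtained in four steps.

- Section 4.1 splits the chip into a congested zone and small tiles, and states the algorithm.
- Section 4.2 merges the solutions found for these parts.
- Section 4.3 compares each part with an optimum placement.
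- Section 4.4 averages over the possible splits and derives Theorem 4.5.

### 4.1 The algorithm

Let $\varepsilon,\delta\in(0,\frac12]$ and $B_0$ be given. Set

$$\kappa:=\frac\delta{200},\qquad g:=\log_2\frac1\kappa,\qquad\theta:=\frac{c_1g}\varepsilon,\qquad M:=\Big\lceil\frac g{\varepsilon^2}\Big\rceil,\qquad m:=\Big\lceil\frac{M^3}{\kappa^2}\Big\rceil,$$

where $c_1=c_1(s)\ge1$ will be fixed in Lemma 4.1. Let $\mathcal B:=\{2^jB_1:0\le j<m\}$, where $B_1\ge B_0$ is a multiple of $L$ that is large enough in terms of $s$ and $\kappa$. If $W$ or $H$ is less than $3\max\mathcal B$, the instance has constant size and is solved by enumeration.

Let $F$ be an optimum assignment of all pieces to the chip, with prices $u$. Then $c(F)\le\mathrm{OPT}$. A *split* consists of

- a bin size $B\in\mathcal B$ and a shift $\xi\in\{0,L,\dots,B-L\}$, which determine the bins,
- a radius $r\in\{1,\dots,M\}$, and
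- a shift $\zeta\in\{0,\dots,K-1\}$, where $K:=MB^2$.

We fix a split until Section 4.4.

**The congested zone.** A piece $e$ is *long* in an assignment $X$ if $d_X(e)>\kappa B$, and *short* otherwise. We use the same words for the cells of a placement. Since $B$ is large, every point within distance $\mathcal O(1)$ of the site of a short piece is at distance less than $2\kappa B$ from the target of its cell.

Let $Q^+$ be the bin $Q$ enlarged by $2\kappa B$ on each side. We call $Q$ *hot* if

- $A(Q^+)>(1-\kappa)|Q|$, or
- some long piece of $F$ has its site, or the target of its cell, in $Q^+$.

All other bins are *cold*. A cold bin $Q$ contains only short pieces of $F$, and their cells have targets in $Q^+$. So $F$ leaves at least $\kappa|Q|$ of its sites free.

Let $Z$ and $Z'$ be the unions of all bins within distance $r$ and $r+1$, respectively, of a hot bin. Note that $|Z'|\le36|Z|$. A cell and its pieces are *inner* if the target of the cell lies in $Z$, and *outer* otherwise. Subscripts "in" and "out" denote restrictions to these pieces.

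A piece *crosses* in $X$ if it is inner and $X(e)\notin Z$, or outer and $X(e)\in Z$. Long pieces of $F$ do not cross. The site of a short crossing piece lies in a bin at distance $r$ or $r+1$ from the hot bins, hence in a cold bin of $Z'$. Its depth there is $\mathcal O(d_X(e)+1)$, because the target of its cell lies in another bin. We define

$$\operatorname{cross}(X):=B\sum_{e\text{ short and crossing in }X}(d_X(e)+1).$$

**The tiles.** Group the bins into *tiles* of at most $K\times K$ bins, starting a new tile at every index congruent to $\zeta$ modulo $K$. A *rim bin* is a bin with an index congruent to $\zeta$ or $\zeta-1$. For each cell, fix an admissible position nearest to its target and call it its *home*. A cell is *conflicting* if it overlaps another cell when all cells are at home.

A *partial placement* $\Pi$ discards some number $\operatorname{disc}(\Pi)$ of outer cells and places the other outer cells legally, such that

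- every placed cell is short, and
- every placed cell with its target in a rim bin is at home and not conflicting.

Its *value* is

$$\operatorname{val}(\Pi):=c(\Pi)+\theta\big(\operatorname{cross}(\Pi)+B^2\operatorname{disc}(\Pi)\big).$$

The two conditions already prevent overlaps between cells with targets in different tiles. Indeed, two such short cells could only overlap if both targets were in rim bins, and then both cells are at home and not conflicting. So the value can be minimized for each tile separately. Outer cells have their targets in cold bins, so a tile has $\mathcal O(K^2B^2)$ of them. Enumeration therefore takes constant time per tile.

**Algorithm 1**

1. Compute $F$.
2. For every split:
   1. Determine $Z$, $Z'$ and a partial placement $\Pi$ of minimum value.
   2. Let $U$ be the union of $Z'$ and all bins containing the target of a discarded cell.
   3. Keep the cells that $\Pi$ places entirely outside $U$. Call all other cells *loose*, and place them inside $U^\circ$ by Lemma 3.4.
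3. Return the cheapest placement found.

The number of splits is constant, so the running time is $\mathcal O(N^3)$.

### 4.2 Merging the parts

**Lemma 4.1.** *For a suitable constant $c_1$ and any partial placement $\Pi$, Step 2.3 yields a legal placement of cost at most*

$$(1+\varepsilon)^2\big(c(F_{\rm in})+\operatorname{val}(\Pi)\big)+\theta\big(\operatorname{cross}(F)+|Z|\big).$$

*Proof.* If $U$ is empty, there are no loose cells and the claim is clear. Otherwise, all loose cells have their targets within distance $B$ of $U$. We construct the assignment $X$ required by Lemma 3.4.

**A preliminary map.** We first define a map $Y$ into $U^\circ$ on the loose pieces that are not discarded.

- An inner piece is moved from its site in $F$ by the map of Lemma 3.3. A short piece ends in $Z'$, and a long one ends in a hot bin.
- For a loose cell placed by $\Pi$, choose a bin $Q\subseteq U$ that it overlaps. This bin is cold, as the cell is outer and short. Each piece of the cell is moved from its site in $\Pi$ to the nearest site of $Q^\circ$.

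Every piece has moved by $\mathcal O(1)$, so $Y$ uses each site $\mathcal O(1)$ times.

Mark a piece if it crosses in $Y$, or if it is outer and $Y(e)\ne\Pi(e)$. Unmarked inner pieces occupy distinct sites in $Z$, and unmarked outer pieces occupy distinct sites outside $Z$. So $Y$ is injective on the unmarked pieces. Hot bins contain only unmarked pieces, and there we set $X:=Y$.

**Cold bins.** Let $Q\subseteq U$ be cold. The pieces that $Y$ maps to $Q^\circ$ belong to cells with targets in $Q^+$. Together with the pieces of discarded cells with targets in $Q$, their number is at most

$$A(Q^+)\le(1-\kappa)|Q|\le(1-\kappa/2)|Q^\circ|.\tag{4}$$

Apply Lemma 2.4 to $Q^\circ$. Then put the pieces of these discarded cells on free sites of $Q^\circ$, at cost $\mathcal O(B^2)$ per cell. This completes the definition of $X$.

Border bins of $U$ are cold, so by (4) each retains at least $B$ free sites. If there is no border bin, then $U$ is the whole chip, and at least $|\mathcal A^\circ|/(2s)\ge B$ sites of $U^\circ$ are free. Hence Lemma 3.4 applies.

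**Cost.** Let $T_Q$ be the sum of the depths in $Q^\circ$ of the marked pieces mapped there. A marked piece that already crossed in $F$ (if inner) or in $\Pi$ (if outer), with displacement $d$, has depth $\mathcal O(d+1)$. Every other marked piece was moved into $Q^\circ$ from outside and has depth $\mathcal O(1)$. There are $\mathcal O(B)$ of the latter per bin. Therefore

$$\sum_QBT_Q=\mathcal O\big(\operatorname{cross}(F)+\operatorname{cross}(\Pi)+|U|\big).$$

By Lemma 2.4, the squared distances from the sites in $F_{\rm in}$ and $\Pi$ to those in $X$ sum to $\mathcal O(g)(\operatorname{cross}(F)+\operatorname{cross}(\Pi)+|U|)$. We also have $|U|\le36|Z|+4B^2\operatorname{disc}(\Pi)$. By (1) and Lemma 3.4, the final cost is at most

$$(1+\varepsilon)^2\big(c(F_{\rm in})+c(\Pi)\big)+\mathcal O(g/\varepsilon)\big(\operatorname{cross}(F)+\operatorname{cross}(\Pi)+B^2\operatorname{disc}(\Pi)+|Z|\big).$$

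The hidden constant does not depend on $c_1$, and we choose $c_1$ at least that large. ∎

### 4.3 Comparison with an optimum placement

Let $P$ be an optimum legal placement. Let $n_{\rm long}$ be its number of long cells. Let $n_{\rm rim}$ be the number of cells with targets in rim bins that are conflicting or not at home in $P$. Discarding both kinds of cells from $P_{\rm out}$ gives a partial placement. Hence the one chosen by the algorithm satisfies

$$\operatorname{val}(\Pi)\le c(P_{\rm out})+\theta\big(\operatorname{cross}(P)+B^2n_{\rm long}+B^2n_{\rm rim}\big).\tag{5}$$

For the inner cells, the inequality $c(F)\le c(P)$ is not enough, since $F$ might make its savings on the outer cells. The prices let us localize it.

**Lemma 4.2.**

$$c(F_{\rm in})\le(1+\varepsilon)c(P_{\rm in})+\mathcal O(\varepsilon)\mathrm{OPT}+\mathcal O(\theta)\big(\operatorname{cross}(F)+\operatorname{cross}(P)+B^2n_{\rm long}+|Z|\big).$$

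*Proof.* For each inner piece $e$ we choose a site $z_e$. If $e$ is long in $P$ and $P(e)\notin Z$, then the bin of $P(e)$ is cold, and we let $z_e$ be a site of it that is free in $F$. In this case $u(z_e)=0$ and $c_e(z_e)\le(1+\varepsilon)c_e(P(e))+\mathcal O(B^2/\varepsilon)$. In all other cases, let $z_e:=P(e)$.

Summing (2) over the inner pieces gives

$$c(F_{\rm in})+\sum_{e\text{ inner}}u(F(e))\le(1+\varepsilon)c(P_{\rm in})+\mathcal O(B^2n_{\rm long}/\varepsilon)+\sum_{z\in Z}u(z)+S_P,$$

where $S_P$ is the sum of $u(P(e))$ over the inner pieces that are short and cross in $P$. Since $u$ vanishes on free sites,

$$\sum_{z\in Z}u(z)\le\sum_{e\text{ inner}}u(F(e))+S_F,$$

where $S_F$ is the sum of $u(F(e))$ over the outer pieces that cross in $F$. It remains to bound $S_P+S_F$.

The sites in these two sums lie in cold bins $Q\subseteq Z'$, and each occurs at most twice. Let $T_Q$ be the sum of their depths in $Q$. By Lemma 2.3, the bin $Q$ contributes

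$$\mathcal O\Big(\sqrt{gBT_QE_Q(u)}\Big)\le\varepsilon E_Q(u)+\mathcal O(\theta)BT_Q.$$

We have $\sum_QBT_Q=\mathcal O(\operatorname{cross}(F)+\operatorname{cross}(P))$, and Lemma 2.2 gives $\sum_QE_Q(u)\le32\,\mathrm{OPT}+8|Z'|$. ∎

By Lemma 4.1, Lemma 4.2 and (5), each split yields a placement of cost at most

$$(1+\mathcal O(\varepsilon))\mathrm{OPT}+\mathcal O(\theta)\,\Delta,\tag{6}$$

where

$$\Delta:=\operatorname{cross}(F)+\operatorname{cross}(P)+B^2n_{\rm long}+B^2n_{\rm rim}+|Z|.$$

### 4.4 Choosing the split

**Lemma 4.3.** *If $F$ has $k$ long pieces, the number of hot bins is $\mathcal O(k+n_\delta(B)/B^2)$.*

*Proof.* Each long piece makes $\mathcal O(1)$ bins hot. Let $Q$ be any other hot bin, so $A(Q^+)>(1-\kappa)|Q|$.

Consider a rectangle $R\subseteq Q^+$. Its sides have length at most $3B$. The pieces of cells with targets in $R$ are short in $F$, so they occupy distinct sites inside $R$ enlarged by $2\kappa B$ on each side. Hence $A(R)\le|R|+25\kappa B^2$. The set $Q^+\setminus R$ is a disjoint union of at most four rectangles, to which the same bound applies. Therefore

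$$A(R)\ge(1-\kappa)|Q|-(|Q^+|-|R|)-100\kappa B^2\ge|R|-121\kappa B^2.$$

As $121\kappa\le\delta$, every $B\times B$ square in $Q$ is $\delta$-critical. Such a square contains the targets of at least $B^2/(2s^2)$ cells, and different bins contain different targets. ∎

Let $\bar n_\delta$ be the average of $n_\delta(B)$ over $B\in\mathcal B$.

**Lemma 4.4.** *If $B$, $\xi$, $r$ and $\zeta$ are chosen successively and uniformly at random, then $\mathbb E[\Delta]=\mathcal O(\mathrm{OPT}/M+M^2\bar n_\delta)$.*

*Proof.* Let $X\in\{F,P\}$. All weights are at least $1/s^2$, so $\sum_ed_X(e)^2=\mathcal O(\mathrm{OPT})$.

*Long pieces.* A piece is long only for $B<d_X(e)/\kappa$. Since $\mathcal B$ is a geometric sequence, the squares of these $B$ sum to $\mathcal O(d_X(e)^2/\kappa^2)$. Thus $B^2$ times the number of long pieces of $X$ has expectation $\mathcal O(\mathrm{OPT}/(m\kappa^2))=\mathcal O(\mathrm{OPT}/M^3)$. In particular, this bounds $\mathbb E[B^2n_{\rm long}]$.

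*The zone.* Each hot bin contributes $\mathcal O(M^2B^2)$ sites to $Z$. The previous bound and Lemma 4.3 give $\mathbb E|Z|=\mathcal O(\mathrm{OPT}/M+M^2\bar n_\delta)$.

*Crossing pieces.* Crossing pieces with $d_X(e)<1$ lie within distance $\mathcal O(1)$ of the boundary of a bin of $Z$. There are $\mathcal O(B)$ of them per bin, so they contribute $\mathcal O(|Z|)$ to $\operatorname{cross}(X)$.

Now fix $B$ and a short piece with $d:=d_X(e)\ge1$. Over the choice of $\xi$, its site and the target of its cell fall into different bins with probability $\mathcal O(d/B)$. Once $\xi$ is fixed, so are the hot bins. The two bins are neighbors, so at most one radius $r$ puts exactly one of them into $Z$. The expected contribution of the piece is therefore $B(d+1)\cdot\mathcal O(d/(BM))=\mathcal O(d^2/M)$. In total, $\mathbb E[\operatorname{cross}(X)]=\mathcal O(\mathrm{OPT}/M+\mathbb E|Z|)$.

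*The rim.* A cell that is not at home in $P$ moves by at least $\frac12$, so there are at most $4\,\mathrm{OPT}$ such cells. A conflicting cell that is at home in $P$ overlaps the home rectangle of one of them, and each such rectangle meets at most $s^2$ cells of $P$. So only $\mathcal O(\mathrm{OPT})$ cells can count towards $n_{\rm rim}$. Each does so with probability at most $4/K$. As $K=MB^2$, we get $\mathbb E[B^2n_{\rm rim}]=\mathcal O(\mathrm{OPT}/M)$. ∎

Some split does at least as well as the average. Insert it into (6) and note that $\theta/M=\mathcal O(\varepsilon)$ and $\theta M^2=\mathcal O(g^3/\varepsilon^5)$. After dividing $\varepsilon$ by a constant depending on $s$, we have proved our main result.

**Theorem 4.5.** *For every $s$ there is a constant $c$ with the following property. For all $\varepsilon,\delta\in(0,\frac12]$ and $B_0$, there are a finite set $\mathcal B$ of integers $B\ge B_0$ and a deterministic $\mathcal O(N^3)$-time algorithm that, for every feasible instance of the Full Chip Problem, finds a legal placement of cost at most*

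$$(1+\varepsilon)\,\mathrm{OPT}+\frac{c\,\log_2^3(1/\delta)}{\varepsilon^5}\cdot\frac1{|\mathcal B|}\sum_{B\in\mathcal B}n_\delta(B).$$

*In particular, the algorithm is a $(1+\varepsilon)$-approximation on all instances without a $\delta$-critical square of side length at least $B_0$.*

## 5 Approximation Schemes and Hardness

Global Placement usually limits the cell area in each square of a fixed grid. We say that an instance *obeys the density bound $(D,\sigma)$* if $A(R)\le(1-\sigma)D^2$ for every square $R$ of the grid with mesh $D$.

**Corollary 5.1.** *For fixed $s$, $D$ and $\varepsilon,\sigma\in(0,\frac12]$, feasible instances of the Full Chip Problem that obey the density bound $(D,\sigma)$ can be $(1+\varepsilon)$-approximated in time $\mathcal O(N)$.*

*Proof.* Take $\delta:=\sigma$ and $B_0\ge2D/\kappa$. Then every bin satisfies

$$A(Q^+)\le(1-\sigma)(1+5\kappa)^2|Q|\le(1-\kappa)|Q|.$$

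Run Algorithm 1 with all bins declared cold. Then $Z$ is empty, no piece is inner or crosses, and $F$ need not be computed. Lemma 4.1 remains valid, since for outer cells its proof uses only the displayed inequality.

The assignment $X$ in that proof puts all pieces of a loose cell into a single bin, which the algorithm can choose itself. Applying Lemma 3.4 to each bin of $U$ separately gives the same cost bound. Within one bin, an optimum placement is found by enumeration in constant time.

The resulting cost is at most $(1+\varepsilon)^2\operatorname{val}(\Pi)$. By (5) and the bounds on $n_{\rm long}$ and $n_{\rm rim}$ in the proof of Lemma 4.4, this is $(1+\mathcal O(\varepsilon))\mathrm{OPT}$ for some split. ∎

Without a density bound, critical squares can occur, but they rarely survive a small rescaling. This gives a smoothed guarantee in the sense of [19] that uses a single random number. Here it matters that Theorem 4.5 depends only polylogarithmically on $1/\delta$. For an instance $I$, let $I_\lambda$ be the instance with the same chip and cells and with targets $\lambda t_i$.

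**Corollary 5.2.** *For fixed $s$ and $\varepsilon,\sigma\in(0,\frac12]$, there is a deterministic $\mathcal O(N^3)$-time algorithm with the following property. Let $I$ be any feasible instance of the Full Chip Problem, and let $\lambda$ be uniform in $[1-\sigma,1]$. With probability at least $1-\varepsilon$, the algorithm returns a $(1+\varepsilon)$-approximation on input $I_\lambda$.*

*Proof.* **Few cells are in critical squares.** Fix $\delta$, $B$ and a cell $C_i$. Suppose that $\lambda t_i$ lies in a $\delta$-critical square of $I_\lambda$ with side length $B$. That square contains $\lambda R$ for one of the four squares $R$ of side length $B/2$ with a corner at $t_i$. Hence $|A(R)-\lambda^2B^2/4|\le\delta B^2$, where $A(R)$ refers to $I$ and does not depend on $\lambda$. Since $\lambda\ge\frac12$, each $R$ confines $\lambda$ to an interval of length at most $8\delta$. So $\mathbb E[\bar n_\delta]\le32\delta n/\sigma$. By Markov's inequality, with probability at least $1-\varepsilon/2$,

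$$\bar n_\delta\le\frac{64\,\delta\,n}{\sigma\varepsilon}.$$

**The optimum is large.** Let $n_0:=4(1/\sigma+2)^2$, and choose $B_0$ with $B_0^2/(2s^2)>n_0$. If $n\le n_0$, there is no critical square of side length at least $B_0$, and Theorem 4.5 applies directly. So assume $n>n_0$, and let $\eta:=\varepsilon/32$.

Among the cells with $t_i\in[0,1/\sigma)^2$, at most $n_0/4\le n/4$ can move by less than $1$. For every other cell, one coordinate of $\lambda t_i$ is uniform in an interval of length at least $1$. It is within $\eta$ of an integer with probability at most $4\eta$. With probability at least $1-16\eta=1-\varepsilon/2$, this happens for at most $n/4$ cells. Then at least $n/2$ cells move by at least $\eta$, so $\mathrm{OPT}\ge\eta^2n/2$.

Now apply Theorem 4.5 with accuracy $\varepsilon/2$. Since $\delta\log_2^3(1/\delta)\to0$, we can choose $\delta$, depending only on $s$, $\varepsilon$ and $\sigma$, so that the additive term is at most $\frac\varepsilon2\mathrm{OPT}$ whenever both events occur. ∎

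Finally, an exact algorithm cannot be expected even in the setting of Corollary 5.1.

**Proposition 5.3.** *There is a constant $D$ such that the Full Chip Problem with $s=2$ and density bound $(D,\frac12)$ is NP-hard and, unless P = NP, has no fully polynomial approximation scheme.*

*Proof.* Planar satisfiability is NP-complete even if each clause has two or three literals and each variable occurs twice with one sign and once with the other [6]. Take a planar orthogonal grid drawing of the incidence graph of polynomial size [21], and scale it by a large constant $D$. We use cells with $a_i=b_i=1$.

- Each variable gets a $2\times2$ square of sites and a $2\times1$ cell. The target is halfway between the positions covering the upper and the lower row.
- Each clause gets a $2\times2$ square and a $1\times1$ cell whose target is the average of the four sites.
- Each occurrence gets a path of sites along its edge. It starts in the upper row of the variable square if the occurrence is positive, and in the lower row otherwise. It ends in the clause square. For any two consecutive sites of the path, there is a $1\times1$ cell with its target at their midpoint.
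- Each site of a clause square at which no path ends is the target of one more $1\times1$ cell.

The paths can be chosen disjoint and meeting the squares only in their ends. Indeed, two of the three paths at a variable start in the same row, so either cyclic order can be realized. Each $D\times D$ square contains cell area $\mathcal O(D)$. For large $D$ and a sufficiently large square chip, all bounds on the instance therefore hold.

Let $V\le n/2$ be the sum of the squared distances from the targets to their nearest positions. A placement costs $V$ exactly if every cell takes a nearest position. A path with $k$ sites then holds its own $k-1$ cells, so other cells can cover either of its ends, but not both. Read a variable as true if its cell takes the lower row. A clause cell finds room exactly if the clause has a true literal. Thus $\mathrm{OPT}=V$ if and only if the formula is satisfiable. All costs are multiples of $\frac14$, so a $(1+\frac1{4n})$-approximation decides this. ∎

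## 6 Conclusion

For cells of bounded size on an unblocked chip as in Definition 3.1, row assignment, ordering and positions can be optimized together to within a factor of $1+\varepsilon$, up to a term caused by large squares of critical density. This term vanishes under a density bound below 100%, and it is negligible for most slight rescalings of any input.

We do not obtain an approximation scheme for all instances. If much of the chip has density almost exactly 100%, Theorem 4.5 only guarantees cost $(1+\varepsilon)\mathrm{OPT}+\mathcal O(n/\varepsilon^5)$, and the approximability of this case remains open. Blockages, and double-row cells that require opposite rail parities, are not covered either. The constant in the running time of Theorem 4.5 is doubly exponential in a polynomial of $1/\varepsilon$ and $1/\delta$, and it would be interesting to reduce it.
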